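\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bT}{\bm{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gnP}{\mathcal{G}(n,\bP)}
\newcommand{\fm}{\bm{\mu}[\pr]}
\newcommand{\md}{\bm{m}[\pr]}
\newcommand{\sfm}{\widehat{\bm{\mu}}_N[\pr]}
\newcommand{\smd}{\widehat{\bm{m}}_N[\pr]}

\begin{document}
\title{A Coupling Proof of the Sharp Threshold for the Fr\'echet Mean
(or Median) of Random Graphs with Independent Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
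\maketitle

\begin{abstract}
Why do the Fr\'echet mean and the Fr\'echet median of an inhomogeneous
Erd\H{o}s--R\'enyi random graph coincide? Meyer proved that, for the Hamming
distance, both keep exactly the edges of probability greater than $1/2$, and
that a large sample has the same mean and median with high probability. We
prove each of these two theorems in one paragraph, without expanding the
squared distance or evaluating any moment. The distances from the random graph
to all candidate centres can be simulated on one probability space in such a
way that the distance to the thresholded graph is always the smallest. This
settles the mean and the median together, and the sample theorem follows from
the law of large numbers.
\end{abstract}

\noindent{\it Keywords:} Fr\'echet mean; Fr\'echet median; random graphs;
monotone coupling.

%______________________________________________________________________
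\section{Introduction}
%______________________________________________________________________
An entrywise average of adjacency matrices is seldom an adjacency matrix. To
summarize a population of networks by a network, one can instead minimize an
expected distance, or squared distance, following Fr\'echet \cite{frechet48}.
Meyer \cite{meyer22} solved this problem for inhomogeneous
Erd\H{o}s--R\'enyi random graphs \cite{bollobas07}, and we keep his notation.

Fix $n\ge2$. We identify a simple graph on $\{1,\ldots,n\}$ with its adjacency
matrix, and write $\cS$ for the finite set of these matrices. A \emph{pair}
always means $(i,j)$ with $1\le i<j\le n$. Let $\bP=[p_{ij}]$ be a symmetric
matrix with zero diagonal and entries in $[0,1]$. In the model $\gnP$, whose
law we call $\pr$, the entries $a_{ij}$, $i<j$, of the random graph
$\bA\in\cS$ are independent, and $a_{ij}=1$ with probability $p_{ij}$.

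\begin{definition}
For $\bA,\bB\in\cS$, the Hamming distance counts the pairs at which the two
graphs disagree,
\[
  d_H(\bA,\bB)=\#\{i<j:\ a_{ij}\neq b_{ij}\}.
\]
\end{definition}

\begin{definition}
The sets of Fr\'echet means and of Fr\'echet medians of $\pr$ are
\[
  \fm=\argmin_{\bB\in\cS}\E\big[d_H^2(\bA,\bB)\big],\qquad
  \md=\argmin_{\bB\in\cS}\E\big[d_H(\bA,\bB)\big].
\]
\end{definition}

\begin{definition}
Given independent draws $\bA^{(1)},\ldots,\bA^{(N)}$ from $\pr$, the sets of
sample Fr\'echet means and of sample Fr\'echet medians are
\begin{align*}
  \sfm&=\argmin_{\bB\in\cS}\frac1N\sum_{k=1}^N d_H^2(\bA^{(k)},\bB),\\
  \smd&=\argmin_{\bB\in\cS}\frac1N\sum_{k=1}^N d_H(\bA^{(k)},\bB).
\end{align*}
\end{definition}

Since $d_H$ is a sum over pairs, a median can be found one pair at a time; for
a sample this is the majority rule (e.g., \cite{banks98}). The difficulty lies
with the mean, because squaring makes the pairs interact.

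The proof in \cite{meyer22} computes these interactions. In five lemmata, it
expands $d_H^2$ along the edges and nonedges of $\bB$, derives formulas for
the population and sample objectives, and controls the empirical edge
frequencies and correlations. A later proof of the sample result, for the
two-community stochastic block model \cite{meyer24}, splits the sample
objective into a main term and a residual, and adds a variance inequality.

The population mean has also been studied in Bayesian network modelling.
Lunag\'omez, Olhede and Wolfe \cite{lunagomez21} identified it when all the
$p_{ij}$ lie in $\{\alpha,1-\alpha\}$, with $0<\alpha<1/2$. The closest work
to ours is that of Barile, Capozio and Nipoti
\cite[Proposition~4]{barile26}, who determine the whole set $\fm$, ties
included, for a family that covers all edge probabilities in $(0,1)$. Theirs
is the shortest proof that we know in the literature. It expands $d_H^2$ into
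a single and a double sum, factors the expectations by independence, and then
compares the two values of one entry of $\bB$ with the other entries held
fixed.

\subsection{Our main contributions}
Is it necessary to compute the interactions at all? We show that it is not.
The random graph disagrees with $\bB$ at $(i,j)$ with probability
$|p_{ij}-b_{ij}|$, and rounding $\bP$ minimizes all these probabilities
simultaneously. A coupling turns this into an inequality between the distances
themselves, \emph{before} they are squared. The only property of the square
that we then need is that it increases on $[0,\infty)$.

This gives Theorem~\ref{theorem1} with no lemma and no algebra. The mean, the
median, the ties $p_{ij}=1/2$ and the values $p_{ij}\in\{0,1\}$ require no
separate treatment. Theorem~\ref{theorem2}, on samples, then needs no formula
for the sample objective and no edge correlations.

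Both tools are classical. Coupling Bernoulli variables through common uniform
variables is standard in percolation (e.g., \cite[Chapters~1
and~2]{grimmett99}). The passage from the population to the sample is the
finite case of the usual consistency argument for Fr\'echet means (e.g.,
\cite{ziezold77,evans24}), and we give it in full. Our contribution is the
observation that the coupling, indexed by the candidate centre $\bB$, replaces
the calculations of the earlier proofs.

%______________________________________________________________________
\section{Main Results}
%______________________________________________________________________
Let $\bT\in\cS$ be the thresholded graph,
\[
  t_{ij}=\begin{cases}1&\text{if } p_{ij}>1/2,\\ 0&\text{otherwise.}\end{cases}
\]
Let $\cR$ be the set of \emph{roundings} of $\bP$, that is, of graphs
$\bM\in\cS$ such that each $m_{ij}$ is a point of $\{0,1\}$ nearest to
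$p_{ij}$. A rounding agrees with $\bT$ wherever $p_{ij}\ne1/2$, and is
arbitrary at the other pairs.

\subsection{The population Fr\'echet mean and median graphs}

\begin{theorem}[{cf.\ \cite[Theorem~1]{meyer22}}]\label{theorem1}
For every $\bP$, we have $\fm=\md=\cR$. In particular, $\bT$ is both a
Fr\'echet mean and a Fr\'echet median, and it is the only one if and only if
no $p_{ij}$ equals $1/2$.
\end{theorem}
\begin{proof}
See Section~\ref{proof1}.
\end{proof}

\subsection{The sample Fr\'echet mean and median graphs}

\begin{theorem}[{cf.\ \cite[Theorem~2]{meyer22}}]\label{theorem2}
For every $\bP$ and every $\delta\in(0,1)$, there is an $N_\delta$ such that,
for each $N\ge N_\delta$, with probability at least $1-\delta$,
\[
  \sfm\subseteq\cR\quad\text{and}\quad\smd\subseteq\cR.
\]
If no $p_{ij}$ equals $1/2$, these inclusions say that $\sfm=\smd=\{\bT\}$.
\end{theorem}
\begin{proof}
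See Section~\ref{proof2}.
\end{proof}

The statements in \cite{meyer22} are made under the standing assumption that
the mean is unique. By Theorem~\ref{theorem1}, this means that no $p_{ij}$
equals $1/2$, so the two theorems above contain those of \cite{meyer22}. The
conclusion $\sfm=\{\bT\}$ does need the assumption. Indeed, if $n=2$,
$p_{12}=1/2$ and $N$ is odd, then the sample mean is the more frequent of the
two possible graphs, and it differs from $\bT$ with probability $1/2$.

We also recover the rule for computing the sample mean.

\begin{corollary}[{cf.\ \cite[Corollary~1]{meyer22}}]\label{corollary1}
Suppose that no $p_{ij}$ equals $1/2$. With probability tending to $1$ as
$N\to\infty$, the sample Fr\'echet mean is unique, and its edges are the pairs
with $\sum_{k=1}^N a^{(k)}_{ij}>N/2$.
\end{corollary}
\begin{proof}
By the law of large numbers, with probability tending to $1$ every frequency
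$\frac1N\sum_k a_{ij}^{(k)}$ lies on the same side of $1/2$ as $p_{ij}$. The
rule then returns $\bT$, and Theorem~\ref{theorem2} applies.
\end{proof}

%______________________________________________________________________
\section{Discussion and Conclusion}
%______________________________________________________________________
The formula of \cite[Lemma~3]{meyer22} offers one explanation for the
agreement of the mean and the median: it says that the variance of
$d_H(\bA,\bB)$ does not depend on $\bB$. Read in this way, it can be derived
quickly from the additivity of variance, and it needs only pairwise
independence. Even this shortened route computes two moments, solves the median
problem first, and relies on an identity peculiar to the exponent $2$.

The coupling shows that in $\gnP$ the exponent plays no role. The variable
$d_H(\bA,\bT)$ is stochastically smaller than every $d_H(\bA,\bB)$. In other
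words, for each radius, no Hamming ball carries more probability than the one
centred at $\bT$.

In fact the sets counted in \eqref{coupling} below are themselves nested, and
each has the law of the corresponding set of disagreements. The proofs of both
theorems therefore apply unchanged to any real loss
$\varphi(\{i<j: a_{ij}\ne b_{ij}\})$ with $\varphi$ strictly increasing under
inclusion. This covers every positive power of a Hamming distance with
positive weights, and hence also the Frobenius distance between adjacency
matrices. For all these losses, the mean is the empty graph as soon as
$\max p_{ij}<1/2$. A more informative mean of sparse graphs requires a loss
outside this class, such as the Frobenius distance between Laplacians studied
in \cite{feng26}.

%______________________________________________________________________
\section{Proofs of the main results}
%______________________________________________________________________
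For $q\in\{1,2\}$ and $\bB\in\cS$, we abbreviate the population and sample
objectives as
\[
  F_q(\bB)=\E\big[d_H^q(\bA,\bB)\big],\qquad
  \widehat F_q(\bB)=\frac1N\sum_{k=1}^N d_H^q(\bA^{(k)},\bB).
\]

\subsection{The population mean and median: proof of Theorem~\ref{theorem1}}
\label{proof1}
Take independent variables $u_{ij}$, $i<j$, uniform on $(0,1)$, and for each
$\bB\in\cS$ set
\begin{equation}\label{coupling}
  X(\bB)=\#\big\{i<j:\ u_{ij}<|p_{ij}-b_{ij}|\big\}.
\end{equation}
The events $\{a_{ij}\ne b_{ij}\}$ are independent and have probabilities
$|p_{ij}-b_{ij}|$, so $X(\bB)$ has the same law as $d_H(\bA,\bB)$. Let
$\bM\in\cR$. At every pair $|p_{ij}-m_{ij}|\le|p_{ij}-b_{ij}|$, and hence
$X(\bM)\le X(\bB)$. If $\bB\notin\cR$, then
$|p_{ij}-m_{ij}|<|p_{ij}-b_{ij}|$ at some pair; with positive probability
$u_{ij}$ falls between these two numbers, and then $X(\bM)<X(\bB)$. Taking
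$q$-th powers and expectations gives $F_q(\bM)\le F_q(\bB)$, with strict
inequality if $\bB\notin\cR$. Thus the set of minimizers of $F_q$ is $\cR$.
\qed

\subsection{The sample mean and median: proof of Theorem~\ref{theorem2}}
\label{proof2}
Fix $q\in\{1,2\}$ and $\bB\in\cS\setminus\cR$. The difference
$\widehat F_q(\bB)-\widehat F_q(\bT)$ is an average of $N$ independent,
identically distributed, bounded variables. Their expectation
$F_q(\bB)-F_q(\bT)$ is positive by Theorem~\ref{theorem1}. By the weak law of
large numbers the difference is positive with probability tending to $1$, so
the probability that $\bB$ minimizes $\widehat F_q$ tends to $0$. There are
finitely many choices of $(q,\bB)$, so these probabilities sum to at most
$\delta$ for all large $N$. This proves the two inclusions. They are
equalities when $\cR=\{\bT\}$, because $\widehat F_q$ has a minimizer on the
finite set $\cS$. \qed

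\begin{remark}
Theorem~\ref{theorem2} does not ask for a value of $N_\delta$, but the same
argument supplies one. Let $L=\binom n2$, and let $\gamma$ be the least
nonzero value of $|2p_{ij}-1|$, $i<j$ (if there is none, then $\cR=\cS$).
Given $\bB\notin\cR$, let $\bM\in\cR$ agree with $\bB$ wherever $p_{ij}=1/2$,
and put $s=d_H(\bB,\bM)\ge1$. Since $X(\bB)\ge X(\bM)\ge0$ are integers,
\[
  F_q(\bB)-F_q(\bM)\ \ge\ \E\big[X(\bB)-X(\bM)\big]\ \ge\ \gamma s.
\]
The triangle inequality and $d_H\le L$ give
$|d_H^q(\bA,\bB)-d_H^q(\bA,\bM)|\le 2Ls$. By Hoeffding's inequality
\cite{hoeffding63}, an average of $N$ independent variables in $[-c,c]$ with
common mean $g>0$ is nonpositive with probability at most
$\exp(-Ng^2/(2c^2))$. Hence $\bB$ minimizes $\widehat F_q$ with probability at
most $\exp(-N\gamma^2/(8L^2))$. Summing over at most $2^{L+1}$ choices of
$(q,\bB)$, we may take
$N_\delta=\lceil 8L^2\gamma^{-2}\log(2^{L+1}/\delta)\rceil$. We do not claim
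that this value is optimal.
\end{remark}

%______________________________________________________________________
\begin{thebibliography}{99}

\bibitem{banks98}
D.~Banks and G.~M. Constantine, \emph{Metric models for random graphs},
J. Classification \textbf{15} (1998), 199--223.

\bibitem{barile26}
F.~Barile, S.~Capozio, and B.~Nipoti, \emph{Efficient Bayesian inference for
multiple network data}, arXiv:2610.01532 (2026).

\bibitem{bollobas07}
B.~Bollob\'as, S.~Janson, and O.~Riordan, \emph{The phase transition in
inhomogeneous random graphs}, Random Structures Algorithms \textbf{31} (2007),
3--122.

\bibitem{evans24}
S.~N. Evans and A.~Q. Jaffe, \emph{Limit theorems for Fr\'echet mean sets},
Bernoulli \textbf{30} (2024); arXiv:2012.12859.

\bibitem{feng26}
Q.~Feng, Z.~Tang, and Z.~Hu, \emph{Limit laws for the distance to Fr\'echet
means of random graphs}, arXiv:2603.28212 (2026).

\bibitem{frechet48}
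M.~Fr\'echet, \emph{Les \'el\'ements al\'eatoires de nature quelconque dans un
espace distanci\'e}, Ann. Inst. H. Poincar\'e \textbf{10} (1948), 215--310.

\bibitem{grimmett99}
G.~Grimmett, \emph{Percolation}, 2nd ed., Springer, 1999.

\bibitem{hoeffding63}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random
variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{lunagomez21}
S.~Lunag\'omez, S.~C. Olhede, and P.~J. Wolfe, \emph{Modeling network
populations via graph distances}, J. Amer. Statist. Assoc. \textbf{116}
(2021), 2023--2040.

\bibitem{meyer22}
F.~G. Meyer, \emph{Sharp threshold for the Fr\'echet mean (or median) of
inhomogeneous Erd\H{o}s--R\'enyi random graphs}, arXiv:2201.11954 (2022).

\bibitem{meyer24}
F.~G. Meyer, \emph{When does the mean network capture the topology of a sample
of networks?}, arXiv:2408.03461 (2024).

\bibitem{ziezold77}
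H.~Ziezold, \emph{On expected figures and a strong law of large numbers for
random elements in quasi-metric spaces}, Transactions of the Seventh Prague
Conference on Information Theory, Statistical Decision Functions, Random
Processes, vol.~A, Reidel, 1977, pp.~591--602.

\end{thebibliography}
\end{document}
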